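# Exact graph criteria for generic functional observability of networks with linear and nonlinear links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network is functionally observable if its outputs determine a chosen set of target variables. For linear networks with independent generic weights, this property can be read from the graph. We extend the characterization to networks in which an arbitrary prescribed set of couplings is nonlinear while all other links stay exactly linear. The weights and the nonlinearities are independent and generic: each nonlinearity is a fixed smooth function plus almost any polynomial of degree at most $d$, where $d\ge 4n+4$ and $n$ is the number of states. We give necessary and sufficient graph conditions, checkable in polynomial time, for three problems. The first is observability near a prescribed equilibrium. The other two, posed under generic constant inputs, are observability near every state and on the whole state space. At an equilibrium, a nonlinear coupling upstream of an output is worth exactly as much as measuring the rates of change of its arguments. As a consequence, the path-and-dilation criterion of Montanari, Duan, Aguirre and Motter, which can fail for linear networks, is exact there once nodes that reach no output are deleted and every dilation contains an argument of a nonlinear coupling.

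Montanari, Duan, Aguirre and Motter [1] asked which variables of a large linear network can be reconstructed from a few sensors. Extending Lin's theorem [2], they stated a criterion with two conditions: every target has a path to a sensor, and no target lies in a minimal dilation set. These conditions are not sufficient for all linear networks, and they were later restated under further assumptions [3]. Zhang, Fernando and Darouach gave a complete characterization of the linear case [4] and simpler ones for generically diagonalizable systems [5]. The extension to nonlinear networks was posed as an open direction in [1].

Several parts of the nonlinear problem are understood. There is a sufficient Lie-derivative rank test for a given system [6]. When all equations may be nonlinear, Angulo, Aparicio and Moog [7] showed that paths to the sensors suffice for structural observability of the full state, in a local sense at generic states. Joly [8] proved generic observation theorems for all trajectories, under hypotheses such as self-dependence of the nodes, again allowing every equation to be perturbed nonlinearly in all its arguments. The distinction between linear and nonlinear links has also been used to guide sensor selection [9]. None of these works gives an exact graph criterion for a network with both kinds of link.

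We give such criteria for every graph and every placement of the nonlinear couplings. First, we characterize generic functional observability near a prescribed equilibrium. The linear characterization and the criterion of [1] are the two extreme cases of this result. Second, under generic constant inputs, we characterize observability near every state, with no exceptional states. Third, in the same setting, we characterize global functional observability, which has further obstructions caused by multistability.

## Results

**Networks with linear and nonlinear links.** The inference graph $\mathcal G$ has state nodes $\mathcal X=\{1,\dots,n\}$ and a set $\mathcal S$ of $q$ output nodes. Links go from states to states or outputs, and self-links are allowed. The targets form a set $\mathcal T\subseteq\mathcal X$.

A *coupling* is a pair $(v,e)$, where $v$ is a node and $e$ is a nonempty set of in-neighbours of $v$. Given any set $\mathcal E$ of couplings, consider

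$$
\begin{bmatrix}\dot x\\ y\end{bmatrix}=\phi(x)=b+Mx+\sum_{(v,e)\in\mathcal E}g_{ve}(x_e)\,\mathbf 1_v,\qquad M=\begin{bmatrix}A\\ C\end{bmatrix},\qquad z=x_{\mathcal T}. \tag{1}
$$

Here $\mathbf 1_v$ is the unit vector of node $v$, and $b$ is a constant input. The entry $M_{vj}$ is a free parameter if $j\to v$ is a link and is zero otherwise. A link $j\to v$ is *nonlinear* if $j\in e$ for some $(v,e)\in\mathcal E$, and *linear* otherwise. The union of all the sets $e$ is denoted by $\mathcal N$.

**Assumption 1.** Each $g_{ve}$ equals $g^0_{ve}+p_{ve}$. The function $g^0_{ve}$ is an arbitrary fixed $C^\infty$ function vanishing at $0$. The polynomial $p_{ve}$ has degree at most $d$ and no constant term, where $d\ge4n+4$ is fixed.

The parameter vector is $\theta=(M,p)$ when we prescribe $b=0$, and $\theta=(M,p,b)$ when $b$ is free. "Almost every" refers to Lebesgue measure in $\theta$.

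**Assumption 2.** Every state has a path to an output.

Assumption 2 loses no generality. A target with no such path can never be reconstructed. Other states with no such path do not influence the rest of the network, so we delete them and the couplings in their equations before forming $\mathcal N$.

System (1) is *functionally observable on* $\Omega\subseteq\mathbb R^n$ if any two solutions that start in $\Omega$ and have the same output on an interval $[0,\tau]$, $\tau>0$, have the same $z$ on that interval.

**Functional observability at an equilibrium.** For any inference graph $\mathcal H$, discard the states that reach no output. Let $\kappa(\mathcal H)$ be the largest number of remaining states that can be covered by node-disjoint cycles and paths ending at outputs. To *attach an output* to $j$ is to add a new output whose only in-neighbour is $j$. We call $j$ *determined* in $\mathcal H$ if this leaves $\kappa$ unchanged. By a theorem of Hosoe [10], the determined nodes are those that can be reconstructed in the generic linear system on $\mathcal H$; see [4].

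To *cut* $\mathcal G$ at $Q\subseteq\mathcal X$, create an output $j^*$ for each $j\in Q$ and redirect to $j^*$ all links entering $j$, including any self-link. Write $\mathcal G/Q$ for the result. The output $j^*$ reads what was the rate $\dot x_j$. Our first result (Theorem 2 of the Supporting Information) is the following.

> *For $b=0$, almost every system (1) is functionally observable near the equilibrium $x=0$ if and only if every target is determined in $\mathcal G/\mathcal N$.*

With no couplings, $\mathcal G/\mathcal N=\mathcal G$ and we recover the linear case. For the other extreme, let $T(D)$ be the set of states and outputs that receive a link from $D\subseteq\mathcal X$. The set $D$ is a *dilation* if $|T(D)|<|D|$. If every dilation meets $\mathcal N$, our criterion says exactly that no target lies in an inclusion-minimal dilation (Corollary 1). This is the condition of [1].

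**Functional observability under constant inputs.** When $b$ is free, equilibria need not exist and the criteria change (Theorem 3).

> *For free $b$, almost every system (1) is functionally observable near every state if and only if every target is determined in $\mathcal G$ with outputs attached to all nodes of $\mathcal N$.*

Global observability also depends on which arguments of the nonlinear couplings can rest at two different values without affecting the output. For $D\subseteq\mathcal N$, define:

- $B(D)$, the set of nodes $v$ that have a coupling $(v,e)$ with $e\cap D\ne\emptyset$, and $R(D)$, the union of these sets $e$;
- $U(D)$, the set consisting of $R(D)$ and all its ancestors;
- $Q(D)$, the union of $R(D)$ and all $e$ such that $(v,e)\in\mathcal E$ for some $v\in U(D)$.

Thus $D\subseteq R(D)\subseteq Q(D)\subseteq U(D)$.

For a set $B$ of nodes, form $\mathcal H(D,B)$ from $\mathcal G/\mathcal N$ in two steps. Attach outputs to the nodes of $\mathcal N\setminus D$. Then, for each $v\in B$, add a state $\sigma_v$ whose only link goes to $v$, or to $v^*$ if $v\in\mathcal N$. This state represents an unknown constant bias in equation $v$.

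We say that $j$ *drifts* if it is undetermined in the graph obtained from $\mathcal G$ by deleting all outputs and then cutting at $\{j\}$. We call $D$ a *hiding set* if:

- **(H1)** no node of $Q(D)$ drifts;
- **(H2)** $\sigma_v$ is undetermined in $\mathcal H(D,\{v\})$ for every $v\in B(D)$;
- **(H3)** every node of $D$ is undetermined in $\mathcal H(D,B(D))$.

There is a largest hiding set $D^*$, possibly empty, and it can be computed in polynomial time (Methods).

> *For free $b$, almost every system (1) is functionally observable on $\mathbb R^n$ if and only if every target is determined in $\mathcal H(D^*,B(D^*))$.*

**Comparison of the criteria.** Consider $k\ge2$ chains $s_i\to r_i\to h$ that meet at a hub $h$, with a linear sensor $h\to y$ and targets $s_1,\dots,s_k$. Let $b=0$. The minimal dilations are the pairs $\{r_i,r_j\}$, so both conditions of [1] hold.

- With no couplings, $y$ reveals only one linear combination of the $s_i$, and no target is observable.
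- With the single coupling $(h,\{r_1,\dots,r_k\})$, all targets are generically observable near $0$, by Corollary 1.
- With $k=3$ and the single coupling $(h,\{r_1\})$, we have $\kappa(\mathcal G/\mathcal N)=4$. Attaching an output to $s_1$ leaves this value unchanged, while attaching one to $s_2$ or $s_3$ raises it to $5$. Only the target $s_1$ is generically observable near $0$.

The second case also shows that the degree in Assumption 1 must grow linearly with $n$. Take $g^0=0$ and $r(0)=0$, $h(0)=0$. Then $\dot y$ is a polynomial in $t$ of degree at most $d$ with no constant term. Its $d$ coefficients depend continuously on $s\in\mathbb R^k$. By invariance of domain, they can determine $s$ near $0$ only if $d\ge k=(n-1)/2$.

Neither the equilibrium criterion nor the global criterion implies the other. Take the cycle $1\to2\to1$ with sensor $1\to y$, in which only $2\to1$ is nonlinear. Node $2$ passes both local tests but fails the global one, since two equilibria can differ in $x_2$ alone. Conversely, take just the links $1\to y$ and $2\to y$, the first of them nonlinear. Both nodes fail the equilibrium test. Node $1$ drifts, however, so $D^*=\emptyset$ and both nodes pass the global test.

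## Discussion

All three criteria come from one fact. Along two trajectories with equal outputs, the arguments of each generic nonlinear coupling either coincide or are constant in time. The rest of the ambiguity evolves linearly, which reduces the problem to finitely many static equations. Polynomial perturbations and the count of $2n+1$ conditions are standard in generic observability and embedding theory [11,12]. Propagating a transversality argument upstream through a network follows Joly [8]. The new steps are to carry that argument across links that must stay linear and to solve the resulting static problem on the graph.

As in [1,4], the parameters are independent. The theorems therefore do not decide models with tied weights, exact conservation laws or prescribed nonlinearities. They also concern uniqueness only, and give neither noise bounds nor an observer design.

## Methods

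**Computation of $\kappa$.** This is a weighted bipartite matching problem (cf. [13]). Among the states that reach an output, match each state either to one of its successors, with weight one, or to itself through a dummy loop, with weight zero. No node may be the image of two states. The real links of such a matching form disjoint cycles and paths ending at outputs, so the maximum weight is $\kappa$.

**Algorithm 1 (largest hiding set).** Start with $D=\mathcal N$. While some $j\in D$ meets one of the following conditions, delete it from $D$:

1. $Q(\{j\})$ contains a drifting node;
2. $\sigma_v$ is determined in $\mathcal H(D,\{v\})$ for some $v\in B(\{j\})$;
3. $j$ is determined in $\mathcal H(D,B(D))$.

The algorithm uses $O(n(n+q))$ evaluations of $\kappa$ and returns $D^*$ (Lemma 6).

# Supporting Information

**Notation.** We write $f$ for the state part of $\phi$ and $J(x)$ for the Jacobian of $\phi$. For a node set $E$, we regard $\mathbb R^E$ as a coordinate subspace of $\mathbb R^{\mathcal X\cup\mathcal S}$. Thus, for $W\subseteq\mathbb R^{\mathcal X}$, the relation $M\delta\in W$ means $A\delta\in W$ and $C\delta=0$. A subspace *vanishes on* $E$ if all its vectors have zero coordinates in $E$.

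A set $U\subseteq\mathcal X$ is *closed* if it contains all in-neighbours of its nodes. In that case $x_U$ obeys an autonomous equation $\dot x_U=f_U(x_U)$, and $A_U$ denotes the corresponding principal submatrix of $A$. Paths may have length zero. Assumptions 1 and 2 hold for system (1) throughout.

## 1. Background on linear networks

The *unobservable space* of $(A,C)$ is the kernel of its observability matrix, that is, the largest $A$-invariant subspace of $\ker C$.

**Theorem 1** ([10]; see also [13]). *The observability matrix of a linear system with the pattern of $\mathcal H$ has rank at most $\kappa(\mathcal H)$. Equality holds for all weights outside a proper algebraic set.*

We also use Lin's theorem [2]: the generic unobservable space is zero if and only if every state reaches an output and there is no dilation.

**Remark 1.** Attaching an output to $j$ leaves the unobservable space unchanged exactly when that space vanishes at $j$. Hence, if $j$ is determined, the space vanishes at $j$ for all weights that attain the rank $\kappa(\mathcal H)$. If $j$ is undetermined, the space does not vanish at $j$ for generic weights.

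We call $M$ *generic* if it attains the rank $\kappa$ in each of the finitely many auxiliary graphs used in this paper. Links to attached outputs and from bias nodes are given weight one, since rescaling them does not change the rank.

**Lemma 1 (Effect of a cut).** *Consider any inference graph with weights $M$, and sets $K\subseteq Q$ of states. Let $W_Q$ be the largest $A$-invariant subspace of $\ker C$ that vanishes on $Q$. Then $W_Q$ depends only on the columns of $M$ outside $Q$. After cutting at $Q$ and attaching outputs to $K$, the unobservable space is*

$$V(M)=\{\delta:\ \delta_K=0,\ M\delta\in W_Q\}.$$

*If $M$ is generic and $M'$ has the same pattern and the same columns outside $Q$, then $\dim V(M)\le\dim V(M')$.*

*Proof.* The columns in $Q$ do not act on vectors that vanish on $Q$, which gives the first claim.

The modified system has outputs $C\delta$, $(A\delta)_Q$ and $\delta_K$. Its state matrix is $A$ with the rows in $Q$ set to zero, and this agrees with $A$ wherever those outputs vanish. Its unobservable space $V^*$ is therefore the largest $A$-invariant subspace on which they vanish.

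Since $AV(M)\subseteq W_Q\subseteq V(M)$, we have $V(M)\subseteq V^*$. Conversely, $AV^*$ is an invariant subspace of $\ker C$ that vanishes on $Q$. Hence $AV^*\subseteq W_Q$ and $V^*\subseteq V(M)$. The last claim follows from Theorem 1. ∎

We write $W$ for the space $W_{\mathcal N}$ of $\mathcal G$. For a closed set $U$ and $Q\subseteq U$, we write $W_{U,Q}$ for the space $W_Q$ of the subgraph on $U$ without outputs.

## 2. Trajectories with equal outputs

Lemma 5 describes the pairs of solutions that the sensors cannot distinguish. It rests on Lemmas 3 and 4, while Lemma 2 constructs such pairs. All four lemmas hold both for $b=0$ and for free $b$.

**Lemma 2 (Explicit solutions).** *Let $x$ be a solution of (1) on $[0,\tau]$, for any $\theta$.*

*(a) Let $U$ be closed, and let $Q\subseteq U$ contain $e$ for every coupling $(v,e)$ with $v\in U$. Then $x_Q$ is constant if and only if $f_U(x_U(0))\in W_{U,Q}$.*

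*(b) Let $\delta\in\mathbb R^n$. Suppose that $x_e$ is constant for every coupling with $\delta_e\ne0$, and that $w=\phi(x(0))-\phi(x(0)-\delta)\in W$. Then*

$$\tilde x(t)=x(t)-\delta-\int_0^t \exp(As)\,w\,ds$$

*is a solution with the same output as $x$.*

*Proof.* (a) If $x_Q$ is constant, then $w=\dot x_U$ satisfies $\dot w=A_Uw$ and $w_Q=0$, so $w(0)\in W_{U,Q}$. Conversely, let $w_0=f_U(x_U(0))\in W_{U,Q}$. The curve $x_U(0)+\int_0^t\exp(A_Us)w_0\,ds$ has constant coordinates in $Q$, so all nonlinear terms of $f_U$ are constant along it. It therefore solves the equation for $x_U$, and equals $x_U$ by uniqueness.

(b) The integral lies in $W$ and so vanishes on $\mathcal N$. Each difference $g_{ve}(x_e)-g_{ve}(\tilde x_e)$ is thus constant in time, and

$$\phi(x(t))-\phi(\tilde x(t))=w+M\int_0^t\exp(As)\,w\,ds=\exp(At)\,w .$$

The right side has state part $\dot x-\dot{\tilde x}$ and output part zero. ∎

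A *channel* is a triple $(v,e,u)$ such that $(v,e)$ is a coupling, $v$ has a path to $u$, and every shortest path from $v$ to $u$ uses only linear links.

**Lemma 3 (No cancellation along a channel).** *For almost every $\theta$, the following hold for all channels $(v,e,u)$ and all solutions $x,\tilde x$ on any interval $[0,\tau]$ with $\tau>0$.*

*(a) If $\phi_u(x)\equiv\phi_u(\tilde x)$, then either $x_e\equiv\tilde x_e$ or both $x_e$ and $\tilde x_e$ are constant.*

*(b) If $\phi_u(x)\equiv0$, then $x_e$ is constant.*

*Proof.* Fix a channel, and let $\rho$ be the distance from $v$ to $u$. Let $m$ be the sum, over all shortest paths from $v$ to $u$, of the products of the weights in $M$, with $m=1$ if $\rho=0$. This is a nonzero polynomial in $M$, so we may assume $m\ne0$.

Replace $p_{ve}$ by $p_{ve}+\varepsilon\pi$ while keeping the initial state fixed. Let $\eta(t)$ be the total derivative of $\phi(x(t))$ with respect to $\varepsilon$ at $\varepsilon=0$. Then

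$$\eta(t)=\pi(x_e(t))\,\mathbf 1_v+J(x(t))\int_0^t\eta_{\mathcal X}(s)\,ds .$$

Suppose $\pi(x_e(t))=ct^k+O(t^{k+1})$, and iterate this identity. The $i$th iterate is a sum over walks of length $i$ from $v$ and is $O(t^{k+i})$. Its $u$-component is zero for $i<\rho$. For $i=\rho$ that component involves only linear links, on which $J$ equals $M$. Hence

$$\eta_u(t)=c\,m\,\frac{k!}{(k+\rho)!}\,t^{k+\rho}+O(t^{k+\rho+1}). \tag{2}$$

(a) Fix $j,l\in e$, possibly equal. For initial states $\xi,\tilde\xi$, define the smooth functions

$$\Gamma_k(\xi,\tilde\xi,\theta)=\frac{d^{k+\rho}}{dt^{k+\rho}}\big[\phi_u(x(t))-\phi_u(\tilde x(t))\big]_{t=0},\qquad 1\le k\le 2n+1,$$

on the open set where $\xi_j\ne\tilde\xi_j$, $f_l(\xi)\ne0$ and $m\ne0$. At a point of this set, take

$$\pi_k(\zeta)=\chi(\zeta)\,(\zeta_l-\xi_l)^k\,(\zeta_j-\tilde\xi_j)^{k+1},$$

where $\chi(\zeta)=\zeta_l$ if $\xi_l\ne0$ and $\chi=1$ otherwise. These polynomials vanish at $0$ and have degree at most $4n+4$, so they are admissible perturbations.

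Along $x$ we have $\pi_k=ct^k+O(t^{k+1})$ with $c\ne0$. Along $\tilde x$ we have $\pi_k=O(t^{k+1})$. By (2), the derivative of $\Gamma_{k'}$ in the direction $\pi_k$ is zero for $k'<k$ and nonzero for $k'=k$. Thus $\Gamma$ is a submersion.

The zero set of $\Gamma$ has codimension $2n+1$, so its dimension is smaller than that of the parameter space. Its projection to that space has measure zero. Discard these null sets for the finitely many channels and pairs $j,l$.

For the remaining $\theta$, suppose $\phi_u(x)\equiv\phi_u(\tilde x)$. Apply the above to $(x(t),\tilde x(t))$ and to the exchanged pair. At every time, either $x_e=\tilde x_e$ or $\dot x_e=\dot{\tilde x}_e=0$. Hence $\|x_e-\tilde x_e\|^2$ has zero derivative. If it equals zero we obtain the first alternative, and otherwise the second.

(b) Repeat the argument with $\phi_u(x(t))$ alone, on the set where $f_l(\xi)\ne0$ and $m\ne0$. Use $1\le k\le n+1$ and omit the last factor of $\pi_k$. ∎

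**Lemma 4 (Propagation).** *Let $Z$ be a set of nodes such that $e\subseteq Z$ for every channel $(v,e,u)$ with $u\in Z$. Then every coupling $(v,e)$ for which $v$ has a path to $Z$ belongs to a channel that ends in $Z$.*

*Proof.* We use induction on the distance $\rho$ from $v$ to $Z$. Choose $u\in Z$ at distance $\rho$ from $v$. Suppose that a shortest path from $v$ to $u$ contains a nonlinear link $j\to i$, with $j\in e'$ and $(i,e')\in\mathcal E$. The node $i$ is closer to $Z$ than $v$ is, so induction gives $e'\subseteq Z$. Then $j\in Z$ is at distance less than $\rho$ from $v$, a contradiction. Hence $(v,e,u)$ is a channel. ∎

**Lemma 5 (Structure of indistinguishable pairs).** *For almost every $\theta$, the following holds for all solutions $x,\tilde x$ with the same output on $[0,\tau]$, $\tau>0$. Put $\delta=x(0)-\tilde x(0)$ and $D=\{j\in\mathcal N:\delta_j\ne0\}$. Then:*

*(a) $\phi(x(0))-\phi(\tilde x(0))\in W$, and $x(t)-\tilde x(t)\in\delta+W$ for all $t\in[0,\tau]$;*

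*(b) $x_{Q(D)}$ and $\tilde x_{Q(D)}$ are constant.*

*Proof.* The set $Z=\{u:\phi_u(x)\equiv\phi_u(\tilde x)\}$ contains $\mathcal S$. Both alternatives of Lemma 3(a) imply $e\subseteq Z$, so Lemma 4 applies. By Assumption 2, every coupling then satisfies one of the two alternatives.

It follows that $x_{\mathcal N}-\tilde x_{\mathcal N}$ and all differences $g_{ve}(x_e)-g_{ve}(\tilde x_e)$ are constant. Thus $w=\dot x-\dot{\tilde x}$ satisfies $\dot w=Aw$, $Cw=0$ and $w_{\mathcal N}=0$. Hence $w(t)\in W$, which proves (a).

Couplings that meet $D$ satisfy the second alternative, so $R(D)\subseteq Z'=\{i\in\mathcal X:\dot x_i\equiv0\}$. By Lemma 3(b), Lemma 4 applies to $Z'$ and gives $Q(D)\subseteq Z'$. The same argument applies to $\tilde x$. ∎

## 3. Functional observability at an equilibrium

**Theorem 2.** *Let $b=0$, and let Assumptions 1 and 2 hold. If every target is determined in $\mathcal G/\mathcal N$, then almost every system (1) is functionally observable on a neighbourhood of $0$. Otherwise, almost every system has solutions that start arbitrarily close to $0$ and satisfy $z(0)\ne0$ and $y\equiv0$.*

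*Proof.* Each $J(x)$ lies in the affine space of matrices that have the pattern of $\mathcal G$ and agree with $M$ outside the columns $\mathcal N$. By Lemma 1, all matrices $M'$ in this space have the same $W$, and

$$V(M')=\{\delta:M'\delta\in W\}$$

is the unobservable space of $\mathcal G/\mathcal N$ with weights $M'$.

The difference $J(0)-M$ does not depend on $M$, so $J(0)$ is generic for almost every $\theta$. Attaining maximal rank is an open condition. We can therefore choose an open convex neighbourhood $\mathcal M$ of $J(0)$ in the affine space on which the rank $\kappa(\mathcal G/\mathcal N)$ is attained. Choose an open ball $\Omega$ about $0$ with $J(\Omega)\subseteq\mathcal M$.

*Sufficiency.* Take two solutions that start in $\Omega$ and have the same output, with initial difference $\delta$. The matrix

$$M'=\int_0^1J(\tilde x(0)+s\delta)\,ds$$

belongs to $\mathcal M$. Lemma 5(a) gives $M'\delta=\phi(x(0))-\phi(\tilde x(0))\in W$, and hence

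$$x(t)-\tilde x(t)\in\delta+W\subseteq V(M').$$

By Remark 1, $V(M')$ vanishes on $\mathcal T$.

*Necessity.* Consider the map $\Omega\to\mathbb R^{\mathcal X\cup\mathcal S}/W$ induced by $\phi$. The kernel of its derivative at $x$ is $V(J(x))$, whose dimension is constant on $\Omega$. By the constant rank theorem,

$$\Sigma=\{\xi\in\Omega:\phi(\xi)\in W\}$$

is a manifold through $0$ with tangent space $V(J(0))$.

If some target is undetermined, this tangent space does not vanish on $\mathcal T$. So $\Sigma$ contains points $\xi$ arbitrarily close to $0$ with $\xi_{\mathcal T}\ne0$. Lemma 2(b), with $x\equiv0$ and $\delta=-\xi$, shows that the solution from $\xi$ has zero output for all time. ∎

**Corollary 1.** *Suppose that every dilation of $\mathcal G$ meets $\mathcal N$, as happens when $\mathcal N=\mathcal X$. Then the condition of Theorem 2 holds if and only if no target lies in a minimal dilation.*

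*Proof.* Attach outputs to $\mathcal N$. Any set $D$ of states then has at least $|T(D\setminus\mathcal N)|+|D\cap\mathcal N|\ge|D|$ successors. Lin's theorem gives $W=0$ for generic $M$, so $V(M)=\ker M$.

This kernel fails to vanish at $j$ exactly when column $j$ belongs to a minimal linearly dependent set of columns. By Hall's theorem, a set of columns is generically dependent exactly when it contains a dilation. The minimal dependent sets are therefore the minimal dilations. ∎

## 4. Functional observability under constant inputs

**Theorem 3.** *Let $b$ be free, and let Assumptions 1 and 2 hold.*

*(a) Suppose that every target is determined in $\mathcal G$ with outputs attached to $\mathcal N$. Then, for almost every $\theta$, every state has a neighbourhood on which (1) is functionally observable. Otherwise, for almost every $\theta$, the system is functionally observable on no nonempty open set.*

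*(b) Suppose that every target is determined in $\mathcal H(D^*,B(D^*))$. Then (1) is functionally observable on $\mathbb R^n$ for almost every $\theta$. Otherwise, this property fails for a nonempty open set of $\theta$.*

The proof consists of six lemmas. Lemmas 6 and 7 interpret the graph conditions, and Lemma 8 treats the static equations satisfied by an indistinguishable pair. Lemma 9 proves (a). Lemmas 10 and 11 prove the two directions of (b).

For $D\subseteq\mathcal N$ and a node set $B$, put

$$\Lambda(D,B)=\{\delta\in\mathbb R^n:\ \delta_{\mathcal N\setminus D}=0,\ M\delta\in W+\mathbb R^B\}.$$

This space contains $W$ and grows with $D$ and $B$.

**Lemma 6 (Largest hiding set).** *Let $M$ be generic. A state $j\in\mathcal X$ is determined in $\mathcal H(D,B)$ if and only if $\Lambda(D,B)$ vanishes at $j$. With $B=B(D)$, condition (H2) holds if and only if the map*

$$M:\Lambda(D,B)\to (W+\mathbb R^B)/W \tag{3}$$

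*is onto. Algorithm 1 returns a hiding set that contains every hiding set.*

*Proof.* Add the states $\sigma_v$ and the links $\sigma_v\to v$ to $\mathcal G$. Apply Lemma 1 with $K=\mathcal N\setminus D$ and with $Q$ consisting of $\mathcal N$ and the new states. Cutting at $\sigma_v$ only creates an isolated output. The unobservable space of $\mathcal H(D,B)$ is thus

$$\{(\delta,c)\in\mathbb R^n\times\mathbb R^B:\ \delta_{\mathcal N\setminus D}=0,\ M\delta+c\in W\}.$$

Remark 1 gives the first claim. It also shows that $\sigma_v$ is undetermined in $\mathcal H(D,\{v\})$ exactly when $\mathbf 1_v\in M\delta+W$ for some $\delta$ that vanishes on $\mathcal N\setminus D$. For $v\in B$, such a $\delta$ belongs to $\Lambda(D,B)$. This gives the second claim.

By these descriptions, undetermined nodes stay undetermined when $D$ and $B$ grow. Hence Algorithm 1 never deletes a node of any hiding set. The sets $Q(D)$ and $B(D)$ are the unions of $Q(\{j\})$ and $B(\{j\})$ over $j\in D$, so the final set satisfies (H1)–(H3). ∎

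**Lemma 7 (Drifting nodes).** *Let $M$ be generic, let $U$ be closed, and let $Q\subseteq U$. Then $A_U$ induces an invertible map on $\mathbb R^U/W_{U,Q}$ if and only if no node of $Q$ drifts.*

*Proof.* The induced map is invertible exactly when $W_{U,Q}$ contains the generalized kernel of $A_U$. That kernel is invariant, so this happens exactly when it vanishes on $Q$. The coordinate projection onto $\mathbb R^U$ intertwines $A$ and $A_U$, and so maps $\ker A^n$ onto that kernel. Invertibility is therefore equivalent to $\ker A^n$ vanishing at every $j\in Q$.

It remains to treat $U=\mathcal X$ and $Q=\{j\}$. By Lemma 1 and Remark 1, $j$ does not drift exactly when $\{\delta:A\delta\in W_{\mathcal X,\{j\}}\}$ vanishes at $j$. This space is invariant and contains $W_{\mathcal X,\{j\}}$. It vanishes at $j$ exactly when it equals $W_{\mathcal X,\{j\}}$, which is invertibility of the induced map. ∎

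For a given $D\subseteq\mathcal N$, abbreviate $B=B(D)$, $U=U(D)$, $Q=Q(D)$ and $\Lambda=\Lambda(D,B)$. Put

$$P=\mathbb R^U/W_{U,Q},\qquad Y=(W+\mathbb R^B)/W.$$

Write $\bar x$ for the class of $x_U$ in $P$, and note that $\bar x$ determines $x_Q$. For $\delta\in\Lambda$ with $\delta_j\ne0$ for all $j\in D$, define $\Xi=(\Xi_1,\Xi_2)$ by

$$\Xi_1(\bar x)=f_U(x_U)\bmod W_{U,Q},\qquad \Xi_2(\bar x,\delta)=\phi(x)-\phi(x-\delta)\bmod W .$$

The map $\Xi_1:P\to P$ is well defined because $f_U(x_U+w)=f_U(x_U)+A_Uw$ for $w\in W_{U,Q}$. The map $\Xi_2$ is well defined and takes values in $Y$ because

$$\phi(x)-\phi(x-\delta)=M\delta+\sum_{(v,e):\,e\cap D\ne\emptyset}\big[g_{ve}(x_e)-g_{ve}(x_e-\delta_e)\big]\mathbf 1_v, \tag{4}$$

and every $e$ in this sum lies in $Q$.

All these spaces are built from linear equations with coefficients polynomial in $M$. Outside a proper algebraic set of $M$, they have constant dimensions and locally smooth bases. We include this requirement in the word *generic*. In such bases, $\Xi$ is smooth in $(\bar x,\delta,\theta)$.

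**Lemma 8 (Regularity).** *For almost every $\theta$ and every $D\subseteq\mathcal N$, zero is a regular value of both $\Xi_1$ and $\Xi$.*

*Proof.* Varying $b$ or $p$ does not change the spaces involved. Varying $b$ shifts $\Xi_1$ arbitrarily and leaves $\Xi_2$ fixed. Adding the monomial $\zeta_j$ to $p_{ve}$, for $j\in e\cap D$, shifts $\Xi_2$ by $\delta_j\mathbf 1_v$. These vectors span $Y$.

Both maps are therefore submersions when $\theta$ is counted as a variable. The parametric transversality theorem [14, Ch. 2] states that zero is then a regular value for almost every fixed $\theta$. Countably many charts cover the generic $M$, and there are finitely many sets $D$. ∎

**Lemma 9 (Observability near every state).** *Theorem 3(a) holds.*

*Proof.* The unobservable space of $\mathcal G$ with outputs attached to $\mathcal N$ is $W$. For generic $M$, the graph condition thus says that $W$ vanishes on $\mathcal T$.

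By Lemma 8, the zeros of $\Xi_1$ form a closed discrete subset of $P$. Any state therefore has a neighbourhood $\Omega$ whose image in $P$ contains at most one zero, for every $D$.

Take two solutions from $\Omega$ with the same output, and define $\delta$ and $D$ as in Lemma 5. By Lemmas 5(b) and 2(a), both initial states give zeros of $\Xi_1$. They consequently agree on $Q\supseteq D$, so $D=\emptyset$. Lemma 5(a) now gives $M\delta\in W$. Then $W+\mathbb R\delta$ is an invariant subspace of $\ker C$ that vanishes on $\mathcal N$, so $\delta\in W$. Hence $x(t)-\tilde x(t)\in W$, which proves sufficiency.

Conversely, Lemma 2(b) applies to every solution and every $\delta\in W$. If $W$ does not vanish on $\mathcal T$, we can take $\delta$ arbitrarily small with $\delta_{\mathcal T}\ne0$. ∎

**Lemma 10 (Sufficiency of the global condition).** *For almost every $\theta$, any two solutions with the same output on $[0,\tau]$, $\tau>0$, satisfy $x(t)-\tilde x(t)\in\Lambda(D^*,B(D^*))$ on that interval.*

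*Proof.* Define $\delta$ and $D$ as in Lemma 5. We show that $D$ is a hiding set.

*Condition (H3).* Identity (4) holds because $\delta$ vanishes on $\mathcal N\setminus D$. Together with Lemma 5(a), it gives $\delta\in\Lambda$. As $\delta_j\ne0$ on $D$, Lemma 6 gives (H3).

By Lemmas 5 and 2(a), $(\overline{x(0)},\delta)$ is a zero of $\Xi$. The derivative of $\Xi$ there is onto, by Lemma 8. It is block triangular, and its first diagonal block is the square matrix $\partial_{\bar x}\Xi_1$. Hence $\partial_{\bar x}\Xi_1$ is invertible and $\partial_\delta\Xi_2$ is onto $Y$.

*Condition (H1).* The map $\partial_{\bar x}\Xi_1$ is induced by the Jacobian $A'$ of $f_U$, which agrees with $A_U$ outside the columns $Q$. Its invertibility means that

$$\{w:A'w\in W_{U,Q}\}=W_{U,Q}.$$

The corresponding space for $A_U$ contains $W_{U,Q}$ and, by Lemma 1, has no larger dimension. So $A_U$ is invertible on $P$, and Lemma 7 gives (H1).

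*Condition (H2).* The map $\partial_\delta\Xi_2:\Lambda\to Y$ is induced by $M'=J(\tilde x(0))$. If $w$ vanishes on $\mathcal N\setminus D$, then $(M'-M)w\in\mathbb R^B$. The kernel of $\partial_\delta\Xi_2$ is therefore the whole space

$$\{w\in\mathbb R^n:\ w_{\mathcal N\setminus D}=0,\ M'w\in W\}.$$

By Lemma 1, applied to the cut at $\mathcal N$ with $K=\mathcal N\setminus D$, the kernel of (3) has no larger dimension. So (3) is also onto, which is (H2).

Thus $D\subseteq D^*$, and $x(t)-\tilde x(t)\in\delta+W\subseteq\Lambda\subseteq\Lambda(D^*,B(D^*))$. ∎

By Lemma 6, this last space vanishes on $\mathcal T$ under the condition of Theorem 3(b).

**Lemma 11 (Necessity of the global condition).** *If a target $i$ is undetermined in $\mathcal H(D^*,B(D^*))$, then functional observability on $\mathbb R^n$ fails for a nonempty open set of $\theta$.*

*Proof.* Take $D=D^*$, a generic $M$, and $b=0$. By (H3) and Lemma 6, $\Lambda$ vanishes at no node of $D\cup\{i\}$. A real vector space is not a finite union of proper subspaces, so some $\delta\in\Lambda$ is nonzero at all these nodes. Choose $c\in\mathbb R^B$ with $M\delta+c\in W$.

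Cubic polynomials can take prescribed values and gradients at two distinct points. We can therefore choose $p$ so that:

- every $g_{ve}$ has zero value and zero gradient at $0$;
- every $g_{ve}$ with $e\cap D\ne\emptyset$ has zero gradient at $-\delta_e$;
- for each $v\in B$, the values $g_{ve}(-\delta_e)$ over the couplings at $v$ that meet $D$ sum to $-c_v$.

By (4), $\Xi(0,\delta)=0$. The diagonal blocks of the derivative at this point are the map induced by $A_U$ on $P$ and the map (3). The first is invertible by (H1), and the second is onto by (H2).

By the implicit function theorem, for every nearby $\theta$ the map $\Xi$ has a zero $(\bar x,\delta')$ with $\delta'_i\ne0$. Take a solution whose initial state represents $\bar x$. By Lemma 2(a), $x_Q$ is constant. Every coupling with $\delta'_e\ne0$ has $e\subseteq Q$, so Lemma 2(b) gives a second solution with the same output. The two initial values of the target differ by $\delta'_i\ne0$. ∎

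This completes the proof of Theorem 3. When no link is linear, the global condition takes a simpler form.

**Corollary 2.** *Suppose that every link is nonlinear. Then the condition of Theorem 3(b) fails if and only if some target lies in a set $D\subseteq\mathcal X$ such that $|T(D)|\le|D|$ and the smallest closed set $\overline D$ containing $D$ is covered by disjoint cycles.*

*Proof.* Here $\mathcal N=\mathcal X$, $W=0$, $B(D)=T(D)$, $Q(D)=U(D)$ and $\Lambda=\mathbb R^D$. So (H3) always holds, and the condition fails exactly when a target lies in a hiding set.

By Lemma 7, (H1) says that $A_{U(D)}$ is generically invertible, that is, $U(D)$ is covered by disjoint cycles. By Lemma 6, (H2) says that the block of $M$ with rows $T(D)$ and columns $D$ generically has full row rank. A hiding set therefore has $|T(D)|\le|D|$. Moreover $\overline D$, being a closed subset of $U(D)$, is a union of cycles of the cover.

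Conversely, let $D$ have the two stated properties, and let $\nu$ be the successor map of a cycle cover of $\overline D$. Since $\nu(D)\subseteq T(D)$, counting gives $T(D)=\nu(D)\subseteq\overline D$. Hence $U(D)=\overline D$, which gives (H1). The perfect matching $\nu:D\to T(D)$ gives (H2). ∎
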